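# Snapshot Proximal Average Methods for Composite Regularization: Polylogarithmic Complexity without Storing Dual Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical risk minimization with $n$ samples and a regulariser made of $K$ non-smooth terms, each accessed through its own proximal operator. Primal-dual methods can converge linearly on such problems, but they keep a dual vector for every term. Proximal average (PA) methods keep none, and their known complexities are polynomial in $1/\epsilon$. In this paper, we propose the snapshot proximal average method (SPA), which stores a constant number of vectors and needs $\tilde{\mathcal O}\big((N+\sqrt N\kappa)\log^2\frac1\epsilon\big)$ oracle calls. Here $N=n+K$, and $\kappa$ measures cancellation among the terms. We prove that $\kappa$ is independent of $\epsilon$ for every polyhedral regulariser, including graph-guided fused lasso, and for nondegenerate overlapping group lasso. In the polyhedral case it is also independent of the offsets of the affine pieces, unlike the error bound constants behind the usual linear rates. When the dual objective grows quadratically around a unique solution, a nested variant lowers the exponent of $\log\frac1\epsilon$ to $1+\frac1m$ with $m+\mathcal O(1)$ vectors.

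## Introduction

Structured learning models are commonly trained by solving

$$\min_{x\in\mathbb R^d}F(x)=f(x)+r(x)=\frac1n\sum_{i=1}^nf_i(x)+\sum_{k=1}^Kw_kr_k(x),\tag{1}$$

where the losses $f_i$ are smooth and strongly convex, and the penalties $r_k$ are convex. If the proximal operator of $r$ is available, variance reducing (VR) methods converge linearly (Johnson and Zhang 2013; Xiao and Zhang 2014; Allen-Zhu 2018a). With overlapping groups or graph penalties, however, closed forms are available only for the separate terms $r_k$.

One remedy is to introduce a multiplier for each term, as in ADMM and related stochastic methods (Zheng and Kwok 2016; Mishchenko and Richtárik 2019). Under error bounds this gives linear convergence (Hong and Luo 2017; Han, Sun, and Zhang 2018), at the price of storage that grows with $K$. For one natural class of methods the price is unavoidable. A stationary splitting that evaluates each resolvent once per iteration, and works for all monotone operators, must carry $K-1$ vectors (Ryu 2020; Malitsky and Tam 2023). See (Xue and Zhang 2026) for recent methods with minimal storage in this sense.

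The proximal average (Bauschke et al. 2008; Yu 2013) avoids multipliers by averaging the $K$ proximal operators, which creates a bias proportional to the stepsize. Decreasing stepsizes remove the bias (Zhong and Kwok 2014; Shen et al. 2017). Our starting point is (Liu et al. 2019), where geometrically decreasing stepsizes are combined with VR to obtain the complexity $\mathcal O(n\log\frac1\epsilon+m_0\frac1\epsilon)$, with $m_0$ the initial inner loop length. The term $1/\epsilon$ arises because the inner loops grow as the stepsize shrinks. Accelerated smoothing improves it to $1/\sqrt\epsilon$ (Allen-Zhu and Hazan 2016), which is optimal in the worst case (Woodworth and Srebro 2016).

Faster rates without multipliers are known in more special settings. Homotopy smoothing converges linearly at sharp minima, but gives about $1/\sqrt\epsilon$ under quadratic growth (Xu et al. 2016). Richardson extrapolation reduces the smoothing bias for nondegenerate polyhedral penalties, with polynomial rates (Bach 2020). The subgradient method of (Davis and Jiang 2025) has polylogarithmic complexity near a minimizer with a regular active manifold, with constants that depend on the local geometry.

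In this paper, we give a global polylogarithmic bound for a PA method that stores $\mathcal O(1)$ vectors. Our results are the following.

- SPA needs $\tilde{\mathcal O}\big((N+\sqrt N\kappa)\log^2\frac1\epsilon\big)$ oracle calls (Theorem 1). One can always take $\kappa=\mathcal O(1/\sqrt\epsilon)$, so the worst-case dependence on $\epsilon$ is optimal up to logarithms.
- Under quadratic growth at a unique multiplier, the exponent $2$ can be replaced by any number above $1$, still with constant memory (Theorem 2).
- The number $\kappa$ is bounded for all polyhedral regularisers and for nondegenerate overlapping group lasso (Theorems 3 and 4). The multipliers need not be unique here.
- For linear programs, the number of passes is nearly linear in a condition number of the constraint matrix alone, and polylogarithmic in the other data (Corollary 3).

SPA recomputes the multipliers from a single primal snapshot. Such a description is accurate only at a tiny stepsize, where the surrogate problem is badly conditioned. Our main observation is a telescoping inequality (Lemma 3). It lets us pass from a large stepsize to a tiny one with inner loops that *do not grow*, and with no loss from one stepsize to the next.

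Several ingredients have precedents. Snapshot gradients are used as corrections inside proximal steps, for smooth terms, in (Shamir, Srebro, and Zhang 2014; Khaled and Jin 2023). Implicit representations of large iterates appear in streaming algorithms (Assadi et al. 2022). Our subproblems are those of the proximal method of multipliers (Rockafellar 1976), and geometrically growing proximal weights appear in (Allen-Zhu 2018b). The two outer loops resemble double scaling for network flows (Ahuja et al. 1992).

We first fix the assumptions and review the tools. We then present the two algorithms with their analysis, and finally bound $\kappa$ for concrete models. The paper is theoretical and reports no experiments.

**Notation.** The minimizer of $F$ is $x^*$, and $F^*=F(x^*)$. Bold letters denote tuples $\mathbf u=(u_1,\dots,u_K)$ of vectors in $\mathbb R^d$. We use the inner product $\langle\mathbf u,\mathbf v\rangle=\sum_kw_k\langle u_k,v_k\rangle$ and write $\bar u=\sum_kw_ku_k$, so that $\|\bar u\|\le\|\mathbf u\|$. An *oracle call* evaluates one $\nabla f_i$, or one

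$$\operatorname{prox}^\gamma_{r_k}(x)=\arg\min_y\Big\{r_k(y)+\frac1{2\gamma}\|y-x\|^2\Big\}.$$

Memory is counted in vectors of $\mathbb R^d$, excluding the read-only data. Our algorithms handle vectors only through oracle calls, linear combinations and norms. The symbol $\tilde{\mathcal O}$ hides factors polynomial in $\log\kappa$ and $\log\log\frac1\epsilon$.

## Background and Related Work

### Problem Formulation

In (1), the weights are positive and sum to one. The two guiding examples are *graph-guided fused lasso*, where each $r_k$ is a multiple of $|x_i-x_j|$ for an edge $\{i,j\}$, and *overlapping group lasso*, where $r_k(x)=\lambda_k\|x_{I_k}\|$ with $\lambda_k>0$. Here $x_{I_k}$ is $x$ with the coordinates outside the group $I_k$ set to zero.

We work under the assumptions of (Liu et al. 2019).

**Assumption 1.** *Every $f_i$ has an $L$-Lipschitz gradient.*

**Assumption 2.** *Every $f_i$ is $\mu$-strongly convex, with $\mu>0$.*

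**Assumption 3.** *Every $r_k$ is convex and $L_k$-Lipschitz.*

For a starting point $x_{\rm in}$ and a target accuracy $\epsilon$, we set

$$\bar L^2=\sum_kw_kL_k^2,\qquad G=\|\nabla f(x_{\rm in})\|+\bar L,\qquad T=\log_2\Big(2+\frac{G^2}{\mu\epsilon}\Big).$$

### Variance Reducing Stochastic Methods

Let $\Psi=\sum_{l=1}^N\omega_l\psi_l+Q$, where $\omega_l>0$, each $\psi_l$ is convex and $\beta_l$-smooth, and $Q$ is a quadratic with Hessian $\lambda I$, $\lambda>0$. Put $\beta=\sum_l\omega_l\beta_l$. Katyusha with importance sampling (Allen-Zhu 2018a, Section 5) multiplies the expected gap $\Psi-\min\Psi$ by any given $\theta\le\frac12$ using

$$\mathcal O\Big(\big(N+\sqrt{N\beta/\lambda}\big)\log\frac1\theta\Big)$$

component gradients. It stores $\mathcal O(1)$ vectors. We use it in the following form.

**Lemma 1.** *Let $A\ge1$. From a point with $\|\nabla\Psi\|\le A\delta$, one can find a point with $\|\nabla\Psi\|\le\delta$ using $\mathcal O(1)$ vectors and an expected number*

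$$\mathcal O\Big(\big(N+\sqrt{N\beta/\lambda}\big)\log\big((2+\beta/\lambda)A\big)\Big)$$

*of component gradients.*

*Proof.* We have $2\lambda(\Psi-\min\Psi)\le\|\nabla\Psi\|^2\le2(\beta+\lambda)(\Psi-\min\Psi)$. By Markov's inequality, a run with $\theta=\lambda/(2A^2(\beta+\lambda))$ succeeds with probability at least $\frac12$. Test the result with one full gradient, and repeat from the same start on failure. □

### Proximal Average

The Moreau envelope $M^\gamma_{r_k}(x)=\min_y\{r_k(y)+\|y-x\|^2/(2\gamma)\}$ is convex and $1/\gamma$-smooth. Its gradient is $(x-\operatorname{prox}^\gamma_{r_k}(x))/\gamma$, and $0\le r_k-M^\gamma_{r_k}\le\gamma L_k^2/2$. The proximal average of the $r_k$ is the function whose envelope is $\sum_kw_kM^\gamma_{r_k}$.

We shift each term by an *anchor* $\mathbf a$ and define

$$F_\gamma(x;\mathbf a)=f(x)+\sum_kw_kM^\gamma_{r_k}(x+\gamma a_k),\qquad\mathbf U_\gamma(x;\mathbf a)=\big(\nabla M^\gamma_{r_k}(x+\gamma a_k)\big)_{k=1}^K.$$

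Up to a constant, $F_\gamma(\cdot\,;\mathbf a)$ is the augmented Lagrangian with multiplier $\mathbf a$. We omit the anchor when it is zero.

If $\mathbf u=\mathbf U_\gamma(x;\mathbf a)$, then $\nabla F_\gamma(x;\mathbf a)=\nabla f(x)+\bar u$ and $\|\mathbf u\|\le\bar L$. The map $\mathbf U_\gamma$ is $1$-Lipschitz in $\mathbf a$, and it is characterized by

$$\mathbf u=\mathbf U_\gamma(x;\mathbf a)\iff u_k\in\partial r_k\big(x-\gamma(u_k-a_k)\big)\ \text{ for all }k.\tag{2}$$

Consequently, a change of stepsize can be offset by a change of anchor:

$$\mathbf u=\mathbf U_\gamma(x;\mathbf a)\implies\mathbf u=\mathbf U_{\gamma'}\Big(x;\ \mathbf u+\frac\gamma{\gamma'}(\mathbf a-\mathbf u)\Big)\quad\text{for all }\gamma'>0.\tag{3}$$

Let $D(\mathbf u)=f^*(-\bar u)+\sum_kw_kr_k^*(u_k)$ be the dual objective, where the stars denote convex conjugates. The following standard estimates show that a small gradient certifies both primal and dual accuracy.

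**Lemma 2.** *For every $x$,*

$$F(x)-F^*\le\frac{\|\nabla F_\gamma(x)\|^2}{2\mu}+\frac{\gamma\bar L^2}2.\tag{4}$$

*If $\mathbf u=\mathbf U_\gamma(x;\mathbf a)$ and $g=\nabla F_\gamma(x;\mathbf a)$, then for every $\mathbf u'$,*

$$D(\mathbf u)-D(\mathbf u')\le\frac{\|g\|^2}{2\mu}+\gamma\langle\mathbf a-\mathbf u,\mathbf u-\mathbf u'\rangle.\tag{5}$$

*Proof.* Inequality (4) follows from $0\le F-F_\gamma\le\gamma\bar L^2/2$ and the strong convexity of $F_\gamma$. By (2), $x-\gamma(u_k-a_k)\in\partial r_k^*(u_k)$, so

$$\sum_kw_k\big(r_k^*(u_k)-r_k^*(u_k')\big)\le\langle x,\bar u-\bar u'\rangle+\gamma\langle\mathbf a-\mathbf u,\mathbf u-\mathbf u'\rangle.$$

Strong convexity gives $f^*(-\bar u)\le-\langle x,\bar u\rangle-f(x)+\|g\|^2/(2\mu)$. By definition, $f^*(-\bar u')\ge-\langle x,\bar u'\rangle-f(x)$. Combining the three inequalities proves (5). □

## Snapshot Proximal Average Methods

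Our algorithms never store a tuple. The zero tuple has *depth* $0$. If $\mathbf a$ has depth $m$, then $\mathbf U_\gamma(x;\mathbf a)$ has depth $m+1$. We describe it by the *snapshot* $x$, the scalar $\gamma$, and the description of $\mathbf a$. Thus a tuple of depth $m$ occupies $m$ vectors, and any one of its entries can be recomputed with $m$ oracle calls.

### The Stepsize Sweep

Both methods are built on Algorithm 1. It receives a *reference* tuple $\mathbf b$, which is the current estimate of the multiplier. It returns a snapshot for the stepsize $\gamma$ and the anchor $\mathbf a$. Throughout, $\kappa\ge\sqrt{L/\mu}$ is a parameter and

$$\eta=\frac1{64\kappa^2}.$$

> **Algorithm 1** Sweep$(x,\gamma,\mathbf a,\mathbf b,\delta)$
>
> 1. Let $J\ge0$ be the least integer with $2^J\gamma\ge\eta/\mu$.
> 2. For $0\le j\le J$, define $\gamma_j=2^{J-j}\gamma$ and $\mathbf c^j=\mathbf b+\frac\gamma{\gamma_j}(\mathbf a-\mathbf b)$.
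> 3. Starting from $x$, find $x^0$ with $\|\nabla F_{\gamma_0}(x^0;\mathbf c^0)\|\le\delta/\sqrt{J+1}$.
> 4. For $j=1,\dots,J$, starting from $x^{j-1}$, find $x^j$ with
> $$\Big\|\nabla F_{\gamma_j}(x^j;\mathbf c^j)+\frac\eta{\gamma_j}(x^j-x^{j-1})\Big\|\le\frac\delta{\sqrt{J+1}}.$$
> 5. Return $x^J$.

Steps 3 and 4 use Lemma 1. In step 4 the function being minimized is $F_{\gamma_j}(\cdot\,;\mathbf c^j)+\frac\eta{2\gamma_j}\|\cdot-x^{j-1}\|^2$. The proximal weight doubles whenever the stepsize halves, so all subproblems have condition number $\mathcal O(\kappa^2)$. Note that $\gamma_J=\gamma$ and $\mathbf c^J=\mathbf a$.

For the analysis, write

$$\mathbf u^j=\mathbf U_{\gamma_j}(x^j;\mathbf c^j),\qquad\mathbf v^j=\mathbf u^j-\mathbf b,\qquad g^j=\nabla f(x^j)+\bar u^j.$$

**Lemma 3.** *For every $0\le l\le J$,*

$$\|g^l\|^2+\eta\|\mathbf v^0\|^2+3\eta\sum_{j=1}^l\|\mathbf v^j-\mathbf v^{j-1}\|^2\le\eta\|\mathbf v^l\|^2+\delta^2.\tag{6}$$

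*In particular, however small $\gamma$ is, the output $x^+$ satisfies*

$$\|\nabla F_\gamma(x^+;\mathbf a)\|\le\frac1{8\kappa}\|\mathbf U_\gamma(x^+;\mathbf a)-\mathbf b\|+\delta.\tag{7}$$

*Proof.* By (2), $u_k^j\in\partial r_k(p_k^j)$, where

$$p_k^j=x^j-\gamma_jv_k^j+\gamma(a_k-b_k).$$

The last term does not depend on $j$. Since $\gamma_{j-1}=2\gamma_j$,

$$p_k^j-p_k^{j-1}=x^j-x^{j-1}-\gamma_j(v_k^j-2v_k^{j-1}).$$

The monotonicity of $\nabla f$ and of every $\partial r_k$ therefore gives

$$\langle g^j-g^{j-1},x^j-x^{j-1}\rangle\ge\gamma_j\langle\mathbf v^j-\mathbf v^{j-1},\mathbf v^j-2\mathbf v^{j-1}\rangle.\tag{8}$$

Let $e^j=g^j+\frac\eta{\gamma_j}(x^j-x^{j-1})$ be the residual in step 4, and multiply (8) by $2\eta/\gamma_j$. The left side becomes

$$\begin{aligned}2\langle g^j-g^{j-1},e^j-g^j\rangle&=\|g^{j-1}\|^2-\|g^j\|^2+2\langle g^j-g^{j-1},e^j\rangle-\|g^j-g^{j-1}\|^2\\&\le\|g^{j-1}\|^2-\|g^j\|^2+\|e^j\|^2.\end{aligned}$$

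The right side becomes

$$\eta\big(3\|\mathbf v^j-\mathbf v^{j-1}\|^2-\|\mathbf v^j\|^2+\|\mathbf v^{j-1}\|^2\big).$$

Summing over $j=1,\dots,l$ and using $\|g^0\|^2+\sum_j\|e^j\|^2\le\delta^2$ gives (6). The case $l=J$ implies (7). □

The next lemma bounds the work of a sweep.

**Lemma 4.** *Let $C$ be an absolute constant. Suppose that $\|\nabla F_{\gamma_0}(x;\mathbf c^0)\|\le C\kappa\delta$, and that $\|\mathbf v^J\|\le C\kappa\delta$ for every sequence allowed by steps 3 and 4. Then the expected number of component gradients in Algorithm 1 is*

$$\mathcal O\big((J+1)(N+\sqrt N\kappa)\log(2\kappa(J+1))\big).$$

*Proof.* In Lemma 1, take the components $f_i-\frac\mu2\|\cdot\|^2$ and $M^{\gamma_j}_{r_k}(\cdot+\gamma_jc_k^j)$, so that $\beta=L+1/\gamma_j$. We have $\lambda=\mu\ge\eta/\gamma_0$ in step 3 and $\lambda=\mu+\eta/\gamma_j$ in step 4. In both cases

$$\beta/\lambda\le L/\mu+1/\eta\le65\kappa^2.$$

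Inequality (6) with $l=J$ gives

$$\|\mathbf v^0\|^2+\sum_{j=1}^J\|\mathbf v^j-\mathbf v^{j-1}\|^2\le(C^2+64)\kappa^2\delta^2.$$

By the Cauchy–Schwarz inequality, every $\|\mathbf v^l\|$ is $\mathcal O(\sqrt{J+1}\,\kappa\delta)$. By (6), so is every $\|g^l\|$. These bounds hold at each stage of any execution, since it can be completed with exact minimizers.

By (3), $\mathbf u^{j-1}=\mathbf U_{\gamma_j}(x^{j-1};\mathbf c^j-\mathbf v^{j-1})$. Hence subproblem $j\ge1$ starts with gradient norm at most $\|g^{j-1}\|+\|\mathbf v^{j-1}\|$. Lemma 1 thus applies to all $J+1$ subproblems with $A=\mathcal O(\kappa(J+1))$. □

### SPA with a Single Snapshot

Inequality (7) says that the gradient of the sum is small compared with the change in the separate subgradients. This implies progress unless those changes largely cancel, which motivates the following definition.

**Definition 1 (Cancellation bound).** Let $\gamma=\epsilon/\bar L^2$ and $\tau=\sqrt{\mu\epsilon}$. A number $\kappa\ge\sqrt{L/\mu}$ is a *cancellation bound at accuracy $\epsilon$* if some tuple $\mathbf u^\circ$ satisfies

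$$\|\mathbf U_\gamma(x)-\mathbf u^\circ\|\le\kappa\max\{\|\nabla F_\gamma(x)\|,\tau\}\quad\text{for all }x.\tag{9}$$

This is a centred form of the strong growth condition (Schmidt and Le Roux 2013). The centre $\mathbf u^\circ$ is unknown to the algorithm. The definition excludes no problem: taking $\mathbf u^\circ=\mathbf 0$ shows that

$$\kappa=\max\big\{\sqrt{L/\mu},\ \bar L/\sqrt{\mu\epsilon}\big\}$$

is always a cancellation bound.

> **Algorithm 2** SPA
>
> 1. Set $\gamma=\epsilon/\bar L^2$, $\tau=\sqrt{\mu\epsilon}$ and $\tilde x=x_{\rm in}$.
> 2. While $\rho:=\|\nabla F_\gamma(\tilde x)\|>\tau$, set $\tilde x\leftarrow\text{Sweep}\big(\tilde x,\gamma,\mathbf 0,\mathbf U_\gamma(\tilde x),\rho/8\big)$.
> 3. Return $\tilde x$.

**Theorem 1 (SPA).** *Let Assumptions 1–3 hold, and let $\kappa$ be a cancellation bound at accuracy $\epsilon$. Then SPA returns $\tilde x$ with $F(\tilde x)-F^*\le\epsilon$. It stores $\mathcal O(1)$ vectors, and its expected number of oracle calls is*

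$$\mathcal O\big((N+\sqrt N\kappa)\,T^2\log(2\kappa T)\big).$$

*All implied constants are absolute.*

*Proof.* Consider a sweep from $\tilde x$ to $x^+$, and let $\rho^+=\|\nabla F_\gamma(x^+)\|$. Since $\rho>\tau$, condition (9) gives

$$\|\mathbf U_\gamma(x^+)-\mathbf U_\gamma(\tilde x)\|\le\kappa(\rho^++2\rho).$$

By (7), $\rho^+\le(\rho^++2\rho)/8+\rho/8$, so $\rho^+\le3\rho/7$. Initially $\rho\le G$, so there are $\mathcal O(T)$ sweeps. At termination, (4) gives the claimed accuracy.

We check the hypotheses of Lemma 4 with $\delta=\rho/8$. The displayed inequality gives $\|\mathbf v^J\|\le3\kappa\rho$. By (3), $\mathbf U_{\gamma_0}(\tilde x;\mathbf c^0)=\mathbf U_\gamma(\tilde x)$, so the first subproblem starts with gradient norm exactly $\rho$. Moreover $J\le T$.

The reference has depth one, so a component gradient costs at most two oracle calls. The memory holds $\tilde x$, the centre $x^{j-1}$, and the vectors of Lemma 1. □

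The stopping test certifies the output for any value of $\kappa$. An unknown cancellation bound can therefore be found by doubling a guess and aborting runs that exceed a fixed multiple of their budget.

### SPA with Nested Snapshots

SPA pays for a full sweep to gain a constant factor in accuracy. With a few more snapshots, long sweeps can be made rare. We use the following condition on the dual problem.

**Assumption 4.** *There are $\mathbf u^*$ and $\sigma\in(0,1/L]$ such that $D(\mathbf u)\ge D(\mathbf u^*)+\frac\sigma2\|\mathbf u-\mathbf u^*\|^2$ for all $\mathbf u$.*

In this subsection $\kappa=1/\sqrt{\mu\sigma}$. For $\mathbf u=\mathbf U_\gamma(x;\mathbf a)$, the last term of (5) with $\mathbf u'=\mathbf u^*$ is at most $\gamma\|\mathbf a-\mathbf u^*\|\|\mathbf u-\mathbf u^*\|$. Solving the resulting quadratic inequality gives

$$\|\mathbf u-\mathbf u^*\|\le\kappa\|\nabla F_\gamma(x;\mathbf a)\|+\frac{2\gamma}\sigma\|\mathbf a-\mathbf u^*\|.\tag{10}$$

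Algorithm 3 takes an integer parameter $q\ge2$ and updates a global point $x$, initially $x_{\rm in}$. Each round improves the multiplier recursively, then uses a sweep to merge the new snapshots into one. The schedule resembles the periodic rebuilding of (Bentley and Saxe 1980).

> **Algorithm 3** Refine$_m(\mathbf a,\Delta)$
>
> 1. Set $\gamma=2^{-q^m}\sigma/8$ and $\mathbf u=\mathbf a$.
> 2. If $m=0$, set $x\leftarrow\text{Sweep}(x,\gamma,\mathbf a,\mathbf a,\Delta/(8\kappa))$ and return $\mathbf U_\gamma(x;\mathbf a)$.
> 3. Repeat $q$ times:
>    - $\mathbf b\leftarrow\text{Refine}_{m-1}(\mathbf u,\Delta)$;
>    - $\Delta\leftarrow2^{-q^{m-1}}\Delta$;
>    - $x\leftarrow\text{Sweep}(x,\gamma,\mathbf a,\mathbf b,\Delta/(4\kappa))$;
>    - discard the snapshots of $\mathbf b$ not belonging to $\mathbf a$, and set $\mathbf u\leftarrow\mathbf U_\gamma(x;\mathbf a)$.
> 4. Return $\mathbf u$.

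**Theorem 2 (Nested SPA).** *Let Assumptions 1–4 hold and $m\ge1$. After the call* Refine$_m(\mathbf 0,G)$,

$$F(x)-F^*\le2^{-q^m}G^2/\mu.$$

*The call stores $m+\mathcal O(1)$ vectors, and its expected number of oracle calls is*

$$\mathcal O\big((N+\sqrt N\kappa)\,m^2q^{m+1}\log(\kappa q^m)\big).$$

*Proof.* For a sweep with tolerance $\delta$, put $E=4\kappa\delta$. Call the sweep *safe* if

$$\|\mathbf b-\mathbf u^*\|\le2E\quad\text{and}\quad\gamma\|\mathbf a-\mathbf u^*\|\le\sigma E/8.$$

Let $\mathbf u$ and $g$ be the tuple and the gradient at the output of a safe sweep, and let $e=\|\mathbf u-\mathbf u^*\|$. By (7) and (10),

$$\kappa\|g\|\le\frac{e+2E}8+\frac E4,\qquad e\le\kappa\|g\|+\frac E4.$$

It follows that

$$e\le E\quad\text{and}\quad\kappa\|g\|\le E.\tag{11}$$

*Accuracy.* We show by induction that if $\|\mathbf a-\mathbf u^*\|\le\Delta$, then all sweeps in Refine$_m(\mathbf a,\Delta)$ are safe and the last has $E=2^{-q^m}\Delta$. By (11), the returned tuple is then within $2^{-q^m}\Delta$ of $\mathbf u^*$.

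For $m=0$, the claim holds because $E=\Delta/2$ and $\gamma=\sigma/16$. For $m\ge1$, let $\Delta_i=2^{-iq^{m-1}}\Delta$, and suppose that $\|\mathbf u-\mathbf u^*\|\le\Delta_{i-1}$ at the start of round $i$. The recursive call gives $\|\mathbf b-\mathbf u^*\|\le\Delta_i$. Also

$$\gamma\|\mathbf a-\mathbf u^*\|\le\sigma\Delta_q/8\le\sigma\Delta_i/8.$$

So the sweep of round $i$ is safe with $E=\Delta_i$, and (11) supplies the hypothesis for the next round.

Since $\|\mathbf u^*\|\le\bar L\le G$, the claim applies to the outermost call, whose anchor is zero. By (4) and (11),

$$F(x)-F^*\le\frac\sigma24^{-q^m}G^2+\frac\sigma{16}2^{-q^m}\bar L^2\le2^{-q^m}G^2/\mu.$$

*Cost of one sweep.* We have $\|\mathbf v^J\|\le3E$, as Lemma 4 requires. The very first sweep starts with gradient norm at most $G=2E$.

In every later sweep, $\mathbf b=\mathbf U_{\gamma'}(x;\mathbf a')$ is the output of the preceding sweep, whose parameter $E'$ equals $E$ or $2E$. By (3), (11) and Lipschitz continuity in the anchor,

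$$\|\nabla F_{\gamma_0}(x;\mathbf c^0)\|\le\frac{E'}\kappa+\frac{\gamma'\|\mathbf a'-\mathbf b\|+\gamma\|\mathbf a-\mathbf b\|}{\gamma_0}.$$

Both sweeps are safe, $\gamma,\gamma'\le\sigma/16$, and $\gamma_0\ge\eta/\mu=\sigma/64$. The right side is therefore $\mathcal O(E)$, and Lemma 4 applies.

*Total cost.* A sweep called directly by Refine$_m$ has $J=\max\{0,q^m-3\}$, so $J+1\le q^m$. The number $P_m$ of subproblems satisfies $P_0=1$ and $P_m\le q(P_{m-1}+q^m)$. Hence $P_m\le(1+mq)q^m$.

Each active call of positive index owns at most one snapshot, apart from the innermost, which may own two. Thus at most $m+1$ snapshots are held, and a component gradient costs $\mathcal O(m)$ oracle calls. □

Choosing $q^m\ge T$ gives the following trade-off.

**Corollary 1.** *Under Assumptions 1–4 and for each fixed $m$, accuracy $\epsilon$ is reached with $m+\mathcal O(1)$ vectors and $\tilde{\mathcal O}\big((N+\sqrt N\kappa)T^{1+1/m}\big)$ expected oracle calls. With $q=2$, it is reached with $\mathcal O(\log 2T)$ vectors and $\tilde{\mathcal O}\big((N+\sqrt N\kappa)T\big)$ expected calls.*

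## Applications

Cycles in a graph and overlaps between inactive groups often make the multiplier non-unique, so that Assumption 4 fails. We show that Theorem 1 nevertheless gives polylogarithmic complexity for these models.

### Graph-Guided Fused Lasso and Other Polyhedral Regularisers

Let each $r_k$ be a maximum of finitely many affine functions. Let $\mathcal V_k$ be the finite family of subspaces $\operatorname{span}(\partial r_k(p)-\partial r_k(p))$, $p\in\mathbb R^d$. Define $H\ge1$ as the least constant with the following property: for any choice of $V_k\in\mathcal V_k$, every $s\in\sum_kV_k$ can be written as

$$s=\bar v\quad\text{with}\quad v_k\in V_k,\quad\|\mathbf v\|\le H\|s\|.$$

This constant is finite. Each $V_k$ is spanned by differences of slopes, so $H$ has a bound that does not involve the offsets of the affine pieces.

**Theorem 3.** *For polyhedral $r_k$, the number $\kappa=2H\sqrt{L/\mu}$ is a cancellation bound at every accuracy.*

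*Proof.* Fix $x$ and let $g=\nabla F_\gamma(x)$. For $t\in[0,1]$, define $x(t)$ by $\nabla F_\gamma(x(t))=tg$, and set

$$\mathbf u(t)=\mathbf U_\gamma(x(t)),\qquad p_k(t)=x(t)-\gamma u_k(t),\qquad\phi(t)=\nabla f(x(t)).$$

All these curves are Lipschitz, because $F_\gamma$ is strongly convex.

Partition $[0,1]$ into finitely many classes according to the sets $\partial r_1(p_1(t)),\dots,\partial r_K(p_K(t))$. Fix a class, with associated subspaces $V_k$. Within it, differences of values of $u_k$ lie in $V_k$. Differences of values of $p_k$ are orthogonal to $V_k$, since $r_k(p')-r_k(p)=\langle u,p'-p\rangle$ for every common subgradient $u$ at $p$ and $p'$.

Almost every $t$ is a point of differentiability that is not isolated in its class. At such a point, $\dot u_k\in V_k$ and $\dot x-\gamma\dot u_k\perp V_k$. Therefore

$$\gamma\langle\dot{\mathbf u},\mathbf v\rangle=\langle\dot x,\bar v\rangle\quad\text{for all }\mathbf v\in\textstyle\prod_kV_k.$$

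Let $s=\sum_kw_k\dot u_k=g-\dot\phi$, and choose such a $\mathbf v$ with $\bar v=s$ and $\|\mathbf v\|\le H\|s\|$. Then

$$\gamma\|\dot{\mathbf u}\|^2=\langle\dot x,s\rangle=\gamma\langle\dot{\mathbf u},\mathbf v\rangle.$$

This gives $\|\dot{\mathbf u}\|\le H\|s\|$ and $\langle\dot x,s\rangle\ge0$.

By the strong monotonicity and cocoercivity of $\nabla f$,

$$\|g\|\|\dot x\|\ge\langle\dot\phi,\dot x\rangle\ge\max\big\{\mu\|\dot x\|^2,\|\dot\phi\|^2/L\big\}.$$

Hence $\|\dot\phi\|\le\sqrt{L/\mu}\,\|g\|$, and so $\|\dot{\mathbf u}\|\le2H\sqrt{L/\mu}\,\|g\|$. Integrating proves (9) with $\mathbf u^\circ=\mathbf u(0)$, which does not depend on $x$. □

The constant $H$ can be far better than a dual growth constant. Take $f(x)=x^2/2$, $r_1(x)=|x|$ and $r_2(x)=|x-\alpha|$ on $\mathbb R$, with equal weights and $\alpha>0$. Here $\mathbf u^*=(1,-1)$ and $D(-1,1)-D(\mathbf u^*)=\alpha$. Thus $\sigma\le\alpha/2$, whereas $H=\sqrt2$ for every $\alpha$.

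For graph penalties, $H$ is polynomially bounded. We may assume equal weights after rescaling the $r_k$.

**Corollary 2.** *Let $w_k=1/K$, and let each $r_k$ be the Lovász extension of a submodular function. This includes graph-guided fused lasso on any weighted graph. Then SPA needs $\mathcal O(1)$ vectors and*

$$\tilde{\mathcal O}\Big(\big(N+d\sqrt{NKL/\mu}\big)T^2\Big)$$

*expected oracle calls.*

*Proof.* The subdifferentials are faces of base polytopes, so each $V_k$ is spanned by differences $e_i-e_j$ of coordinate vectors (Fujishige 2005). Form a multigraph with an edge $\{i,j\}$ labelled $k$ for each such vector.

Any $s\in\sum_kV_k$ sums to zero on each connected component. It can therefore be routed along simple paths with total flow $\|s\|_1/2$. Grouping the edges by label gives $s=\sum_ky_k$, where $y_k\in V_k$ and $\sum_k|y_{k,i}|\le\|s\|_1$ at every vertex $i$. Thus $\sum_k\|y_k\|^2\le d^2\|s\|^2$. Taking $v_k=Ky_k$ gives $H\le d\sqrt K$, and Theorems 1 and 3 apply. □

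For $n=1$ and $f=\frac12\|x\|^2$, the bound is $\tilde{\mathcal O}(KdT^2)$. Up to logarithms, this matches the accelerated coordinate method analysed in (Ene, Nguyen, and Végh 2017), which stores all $K$ dual blocks. The routing argument follows theirs.

Since $\mu$ enters $\kappa$ only through $L/\mu$, Theorem 3 also covers linear programming.

**Corollary 3.** *Consider a feasible program $\mathrm{OPT}=\min\{c^\top y:Ay=z,\ 0\le y\le h\}$, where $h>0$ and $A\in\mathbb R^{d\times K}$ has unit columns. Let $\chi$ be the largest norm of the pseudo-inverse of a column submatrix of $A$. Using $\mathcal O(1)$ vectors and $\tilde{\mathcal O}(K\chi T^2)$ expected oracle calls, SPA computes a snapshot describing a point $0\le y\le h$ with*

$$\|Ay-z\|\le\epsilon,\qquad c^\top y\le\mathrm{OPT}+\epsilon.$$

*Each call takes $\mathcal O(d)$ operations, and $T$ is logarithmic in $K$, $\|c\|$, $\|z\|$, $\|h\|$ and $1/\epsilon$.*

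*Proof.* Let $B=\epsilon+\sum_k|c_k|h_k$ and $\mu=\epsilon^2/(2B)$. Take

$$f(x)=\frac\mu2\|x\|^2-z^\top x,\qquad w_k=\frac1K,\qquad r_k(x)=Kh_k\max\{0,A_k^\top x-c_k\}.$$

Then $L=\mu$ and $H\le\sqrt K\chi$. The final tuple $\mathbf u=\mathbf U_\gamma(\tilde x)$ has entries $u_k=Ky_kA_k$ with $0\le y_k\le h_k$, and

$$D(\mathbf u)=\frac{\|Ay-z\|^2}{2\mu}+c^\top y.$$

Apply (5) with the tuple $\mathbf u'$ of an optimal solution. Its last term is at most $\gamma\|\mathbf u'\|^2/4\le\epsilon/4$, so $D(\mathbf u)\le\mathrm{OPT}+\epsilon$. This gives the cost bound, and also $\|Ay-z\|^2\le2\mu B=\epsilon^2$. □

The linear rate of restarted primal-dual methods depends on a Hoffman constant involving the costs and the right-hand side (Applegate et al. 2023). The closest result is (Cole et al. 2024), which obtains polynomial dependence on a condition measure of $A$ alone by successively fixing variables. Corollary 3 has nearly linear dependence on $\chi$ and never stores $y$.

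### Overlapping Group Lasso

Let $r_k(x)=\lambda_k\|x_{I_k}\|$, and let $\mathcal Z=\{k:x^*_{I_k}=0\}$ be the set of inactive groups. The problem is *nondegenerate* if there are $u_k'\in\partial r_k(x^*)$ with $\nabla f(x^*)+\bar u'=0$ and $\|u_k'\|<\lambda_k$ for all $k\in\mathcal Z$. This is the usual condition $0\in\operatorname{ri}\partial F(x^*)$. It holds for almost every linear perturbation of $f$ (Drusvyatskiy and Lewis 2011).

**Theorem 4.** *Every nondegenerate overlapping group lasso problem has a cancellation bound that is independent of $\epsilon$.*

*Proof.* Below, $c$ and $C$ denote positive constants that depend on the problem but not on $x$ or $\gamma$.

Let $\Pi_k$ be the projection onto the ball of radius $\lambda_k$ in the coordinates $I_k$, so that the entries of $\mathbf U_\gamma(x)$ are $\Pi_k(x/\gamma)$. Let $Y$ be the coordinate subspace of $\bigcup_{k\in\mathcal Z}I_k$. For $y\in Y$, define

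$$S(y)=\sum_{k\in\mathcal Z}w_k\big(\Pi_k(y)-u_k'\big).$$

Since $\langle y,\Pi_k(y)\rangle\ge\lambda_k\|y_{I_k}\|-\lambda_k^2$, nondegeneracy gives

$$\langle y,S(y)\rangle\ge c\|y\|-C.\tag{12}$$

The map $S$ is the gradient of a $C^1$ function on $Y$. By (12), the minimum of that function over a large ball is attained in the interior, so $S(y^0)=0$ for some $y^0$. Set $u_k^\circ=\Pi_k(y^0)$ for $k\in\mathcal Z$, and $u_k^\circ=u_k'$ otherwise.

Let $\mathbf u=\mathbf U_\gamma(x)$ and $t=\|\nabla F_\gamma(x)\|+\sqrt\gamma$. Since $\sqrt\gamma=\tau/(\bar L\sqrt\mu)$, it suffices to prove $\|\mathbf u-\mathbf u^\circ\|\le Ct$. As $\mathbf u$ is bounded, we may assume that $t$ is small.

*Active groups.* By (4) and strong convexity, $\|x-x^*\|\le Ct$. For $k\notin\mathcal Z$ we then have $u_k=\lambda_kx_{I_k}/\|x_{I_k}\|$, so $\|u_k-u_k^\circ\|\le Ct$.

*Inactive groups.* Let $y$ be the projection of $x/\gamma$ onto $Y$. Then

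$$S(y)=\nabla F_\gamma(x)-\big(\nabla f(x)-\nabla f(x^*)\big)-\sum_{k\notin\mathcal Z}w_k(u_k-u_k').$$

Hence $\|S(y)\|\le Ct$, and (12) gives $\|y\|\le C$.

For $k\in\mathcal Z$, let $Y_k=\{y'\in Y:\Pi_k(y')=u_k^\circ\}$. Write $y_{I_k}=\theta u_k$ with $1\le\theta\le C$, where $\theta=1$ unless $\|u_k\|=\lambda_k$. We claim that $Y_k$ is a polyhedron and that

$$\operatorname{dist}(y,Y_k)\le C\|u_k-u_k^\circ\|.$$

- If $\|u_k^\circ\|=\lambda_k$, then $Y_k$ is given by $y'_{I_k}\in[1,\infty)\,u_k^\circ$. The distance is at most $\theta\|u_k-u_k^\circ\|$.
- If $\|u_k^\circ\|<\lambda_k$, then $Y_k$ is given by $y'_{I_k}=u_k^\circ$. The claim is immediate for $\theta=1$. For $\theta>1$, the distance is bounded, while $\|u_k-u_k^\circ\|\ge\lambda_k-\|u_k^\circ\|>0$.

Put $E^2=\sum_{k\in\mathcal Z}w_k\|u_k-u_k^\circ\|^2$. The polyhedra $Y_k$ all contain $y^0$. By Hoffman's bound (Hoffman 1952), the distance to a nonempty intersection of polyhedra is at most a constant times the largest distance to any one of them. So there is $y^1\in\bigcap_kY_k$ with $\|y-y^1\|\le CE$, and it satisfies $S(y^1)=0$. Projections are firmly nonexpansive, so

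$$E^2\le\langle y-y^1,S(y)-S(y^1)\rangle\le CEt.$$

Thus $E\le Ct$. □

## Conclusion

We have shown that proximal average methods can reach high accuracy in polylogarithmically many passes while storing a constant number of vectors. For graph-guided fused lasso and nondegenerate overlapping group lasso, the $1/\epsilon$ term of (Liu et al. 2019) becomes $\tilde{\mathcal O}(\log^2\frac1\epsilon)$. Under quadratic growth at a unique multiplier, the exponent can be brought arbitrarily close to one.

The constant in Theorem 4 is not explicit, and we have not shown that the trade-off in Corollary 1 is optimal. It also remains open whether quadratic growth toward an arbitrary set of multipliers suffices for polylogarithmic complexity with constant memory.
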